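\documentclass[final,authoryear,1p,times]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ghat}{\widehat{\mathbb{G}}}
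\newcommand{\Vhat}{\widehat{\mathbb{V}}}
\newcommand{\ts}{t^\star}
\newcommand{\xs}{x^\star}
\newcommand{\bs}{\beta^\star}

\begin{document}

\begin{frontmatter}

\title{On the price of unknown Gaussian correlation for false discovery proportion control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $m$ one-sided Gaussian tests with an unknown and unstructured covariance matrix, whose variances are bounded away from zero and infinity, when $n$ independent replicates of the noise are available. The effects are placed at random and have a bounded second moment. Both the null effects and the effects of non-negligible size make up a positive proportion. We ask how much power must be given up, relative to the Benjamini-Hochberg procedure under independence, to keep the false discovery proportion below the limiting value of that procedure with a fixed high probability. When the alternatives share an unknown mean, the minimax loss is of order $1/\min(m^{1/2},n)$. For sample sizes between a constant and $m^{1/2}$, any dependence is then offset by a bounded number of additional observations. For a general effect distribution and a mean covariance at most $\rho$, the loss is at most of order $\{\min(m,n^2,1/\rho)\}^{-1/2}$, and this is optimal when $2/m\leq\rho\leq(\log m)^{-5}$.
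\end{abstract}

\end{frontmatter}

\section{Introduction}

The false discovery proportion (FDP) of a multiple testing procedure is the fraction of its rejections that are true nulls. For $m$ independent tests, of which a proportion $\pi_0\in(0,1)$ are null, the FDP of the procedure of \citet{BH1995} (BH) at level $\alpha$ is typically within $O(m^{-1/2})$ of $\pi_0\alpha$, and its power is equally stable \citep{GW2004,Neu2008}. Correlation can destroy this stability. Under a fixed Gaussian equi-correlation, the limit of the FDP is random \citep{FDR2007}. \citet{DR2011} showed that even a vanishing equi-correlation $\rho_m>0$ slows the convergence down to the rate $\{\min(m,1/\rho_m)\}^{1/2}$. Other correlation structures are treated by \citet{DR2016} and \citet{KO2024}. Besides the mean correlation, the root mean square correlation produces fluctuations of the FDP of its own order, see \citet{Efr2007} and, recently, \citet{Sun2026}.

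\citet{DR2011} also observed that the damage can be repaired. In the equi-correlated model with known parameters, a recentering of the test statistics restores the rate $m^{1/2}$, and they left the case of unknown parameters open. \citet{CDRV2021} gave a data-driven correction for that model, with asymptotic false discovery rate control and oracle power. For more general dependence, many methods estimate and remove latent factors \citep{LS2008,FKC2009,FHG2012,GJS2013,FH2017,WZHO2017}. Their guarantees require a covariance matrix that is known, or structured enough for the relevant part of it to be estimated. Other methods keep the test statistics and adapt the threshold to the dependence \citep{RW2007,DR2015,FL2022}.

In this paper, we ask how well the repair can be done when nothing is known about the correlations. We only use $n$ independent replicates of the noise, such as the residuals of a sample of size $n+1$, with $n$ possibly much smaller than $m$. We require $\FDP\leq\pi_0\alpha$ with a fixed high probability, and we measure the power lost relative to BH under independence. We assume that the variances are bounded away from zero and infinity, and that the effects are dense, placed at random and of bounded second moment. Our results are as follows.
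\begin{itemize}
\item[\textbullet] If the alternatives share an unknown mean, one procedure loses $O(1/\min(m^{1/2},n))$ for \emph{every} correlation matrix. No procedure does better in the worst case, even if it knows the effect distribution and the variances.
\item[\textbullet] If the effect distribution is arbitrary and unknown, the loss is $O(\{\min(m,n^2,1/\rho)\}^{-1/2})$ whenever the mean covariance is at most $\rho$. The procedure does not need to know $\rho$. For $2/m\leq\rho\leq(\log m)^{-5}$, this rate is minimax over all procedures.
\end{itemize}
In the first setting, a number of replicates of order $m^{1/2}$ is thus necessary and sufficient to recover the accuracy of the independent case. Below that number, unknown dependence costs a bounded number of observations. In the second setting, the rate found by \citet{DR2011} for one procedure and one matrix becomes, once the term $n^2$ is added, the optimal rate over all matrices with a given bound on the mean correlation. We are not aware of an earlier rate for the power loss that holds uniformly over unknown correlation matrices.

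One might have expected the rate $n^{-1/2}$, which is the accuracy of a sample correlation. The faster rate has the following explanation. We pass the statistics through a linear filter trained on the replicates, and we let $r$ be the root mean square covariance that remains. Controlling the FDP then costs a safety margin of order $r$. However, each training step gains an amount of power proportional to the current mean square covariance, and the latter can only decrease. A filter that leaves $r$ behind has therefore already gained a power of order $nr^2$. The net loss is of order $r-cnr^2\leq 1/(4cn)$, whatever the value of $r$.

Several ingredients are borrowed. Regressing the statistics on residual vectors is the principle of the factor methods above. Our filter is a version of the novelty filter of \citet{KO1976}. Bounding a sum of squared covariances by the decrease of a potential is familiar from pinning and stochastic localization arguments \citep{Mon2008,Eld2013}. The use of Mehler's formula follows \citet{SL2011} and \citet{DR2016}. The lower bounds rely on the Neyman-Pearson approach to multiple testing \citep{SC2007,NW2023} and, for the term in $\rho$, on moment matching as in \citet{CDRV2021}.

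Section~\ref{sec:model} gives the model and the two main theorems. They are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:discuss} converts the loss into a number of observations and lists the limits of the results.

\section{Setting and main results}\label{sec:model}

The data are $X=\tau+Y\in\R^m$ and $Y^1,\dots,Y^n$, where $Y,Y^1,\dots,Y^n$ are i.i.d. $\cN(0,\Sigma)$. A Gaussian sample of size $n+1$ takes this form after an orthogonal transformation, $X$ being $\sqrt{n+1}$ times the sample mean. The effects $\tau_1,\dots,\tau_m$ are i.i.d. with law $\nu$ on $[0,\infty)$ and independent of the noise. For each $i$, we test $\tau_i=0$ against $\tau_i>0$. We write $\pi_0=\nu(\{0\})$ for the proportion of true nulls and $\theta$ for the mean of $\nu$.

We fix $\alpha,\zeta\in(0,1)$ and $L\geq3$. Let $\cS$ be the set of all $m\times m$ covariance matrices, singular or not, with $1/L\leq\Sigma_{ii}\leq L$ for all $i$. The mean covariance is $\rho(\Sigma)=m^{-2}\sum_{i,j}\Sigma_{ij}$. Let $\cM$ be the set of laws $\nu$ on $[0,\infty)$ such that
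$$
\nu(\{0\})\geq 1/L,\qquad \nu([1/L,\infty))\geq1/L,\qquad \int y^2\,\nu(dy)\leq L,
$$
and let $\cM_2\subset\cM$ consist of the two-point laws $\pi_0\delta_0+(1-\pi_0)\delta_\mu$.

A procedure is a set $R\subset\{1,\dots,m\}$ of rejections, computed from the data and from independent auxiliary randomness. We set
$$
\FDP(R)=\frac{|\{i\in R:\tau_i=0\}|}{|R|\vee1},\qquad \Pow(R)=\frac{|\{i\in R:\tau_i>0\}|}{m}.
$$
Let $\phi$ be the standard Gaussian density and let $\Phi$ be the standard Gaussian \emph{upper-tail} function. If the variances were known, one would use the $p$-values $\Phi(X_i/\sqrt{\Sigma_{ii}})$, whose average c.d.f. is
$$
G(t)=\frac1m\sum_{i=1}^m\int\Phi\Big(\Phi^{-1}(t)-y/\sqrt{\Sigma_{ii}}\Big)\,\nu(dy).
$$
The equation $G(\ts)=\ts/\alpha$ has a unique solution in $(0,1)$, see Lemma~\ref{lem:Q}. We put
$$
\bs=G(\ts)-\pi_0\ts=(1-\pi_0\alpha)\,\ts/\alpha .
$$
The pair $(\pi_0\alpha,\bs)$ is the point around which the FDP and the power of BH concentrate when these $p$-values are independent. It does not depend on the correlations. The event that $R$ matches this benchmark up to a loss $\varepsilon$ is
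$$
\cE(R,\varepsilon)=\big\{\FDP(R)\leq\pi_0\alpha\ \text{ and }\ \Pow(R)\geq\bs-\varepsilon\big\}.
$$

\begin{theorem}\label{th:upper}
There are a constant $C_\star$ and two procedures $R_1,R_2$, whose definitions involve no parameter other than $(\alpha,\zeta,L)$, such that for all $m,n\geq1$ and all $\Sigma\in\cS$:
\begin{itemize}
\item[(i)] for every $\nu\in\cM_2$,
\begin{equation}\label{eq:main1}
\P\Big(\cE\big(R_1,\;C_\star\{\min(m,n^2)\}^{-1/2}\big)\Big)\geq1-\zeta\,;
\end{equation}
\item[(ii)] for every $\nu\in\cM$,
\begin{equation}\label{eq:main2}
\P\Big(\cE\big(R_2,\;C_\star\{\min(m,n^2,1/\rho(\Sigma))\}^{-1/2}\big)\Big)\geq1-\zeta\,.
\end{equation}
\end{itemize}
\end{theorem}

The proof also applies when $\tau$ is a uniformly random permutation of a fixed vector with empirical distribution $\nu$. When $\Sigma$ is exchangeable, as in \citet{DR2011}, a deterministic $\tau$ is therefore covered by relabeling the coordinates at random.

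For $\zeta<1/5$, the next result shows that the rate in \eqref{eq:main1} is optimal, and so is the rate in \eqref{eq:main2} over $\{\Sigma\in\cS:\rho(\Sigma)\leq\rho\}$ when $2/m\leq\rho\leq(\log m)^{-5}$. It uses unit variances only, so the loss is not caused by the estimation of the variances.

\begin{theorem}\label{th:lower}
The following holds.
\begin{itemize}
\item[(i)] For every $\nu\in\cM$, there is $c=c(\alpha,\nu)>0$ with the following property. For all $m\geq1/c$ and $n\geq1$ and every procedure $R$, possibly depending on $\nu$, some correlation matrix $\Sigma$ with $\rho(\Sigma)\leq2/m$ satisfies
$$
\P\Big(\cE\big(R,\;c\{\min(m,n^2)\}^{-1/2}\big)\Big)\leq4/5 .
$$
\item[(ii)] There is $c=c(\alpha,L)>0$ with the following property. For all $m\geq1/c$, $n\geq1$ and $2/m\leq\rho\leq(\log m)^{-5}$ and every procedure $R$, some $\nu\in\cM$ and some equi-correlation matrix $\Sigma$ with $\rho(\Sigma)\leq\rho$ satisfy
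$$
\P\big(\cE(R,\;c\rho^{1/2})\big)\leq4/5 .
$$
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

We write $\av{a_i}=m^{-1}\sum_{i=1}^ma_i$ and $\one=(1,\dots,1)^T$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The procedures use three tuning constants: $\gamma\in(0,1/2]$, $\kappa\geq1$ and an integer $\Lambda\geq1/\gamma$. They will be chosen in this order, as functions of $(\alpha,\zeta,L)$. The letters $c,C$, with or without a numerical index, denote positive constants that depend on $(\alpha,\zeta,L)$ only and \emph{not} on $\gamma,\kappa,\Lambda$. The same holds for the constants in $O(\cdot)$.

\subsection{The procedures}

Let $\ell=1/(8L)$, $b=\lfloor\min(\sqrt m,n)/(\Lambda+3)\rfloor$ and $k=\Lambda b$. If $b=0$, reject nothing. Otherwise, split the first $k+3b$ replicates into three batches of sizes $k$, $2b$ and $b$.

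\medskip\noindent\emph{Step 1 (filtering).} Start from $K_0=I_m$ and, for $1\leq j\leq k$, set
$$
Z^j=K_{j-1}Y^j,\qquad K_j=\Big(I_m-\frac{\gamma\,Z^j(Z^j)^T}{m+|Z^j|^2}\Big)K_{j-1}.
$$
Let $K=K_k$.

\medskip\noindent\emph{Step 2 (centering).} With $U^j=KY^{k+j}$ for $1\leq j\leq2b$, compute
$$
\widehat w_i=\frac1{2b}\sum_{j=1}^{2b}(U_i^j)^2,\qquad
\widehat r^{\,2}=\frac1b\sum_{j=1}^b\av{U_i^{2j-1}U_i^{2j}}^2,\qquad
\widehat\rho=\frac1{2b}\sum_{j=1}^{2b}\av{Y_i^{k+j}}^2 .
$$
Sort the indices according to $\widehat w_i$ and cut the list into $b$ consecutive groups whose sizes differ by at most one. These sizes lie in $[m/(2b),2m/b]$. Let $P$ be the orthogonal projection onto the space of vectors that are orthogonal to $K\one$ and to the $b$ group indicators. Set $A=PK$, so that $A\one=0$.

\medskip\noindent\emph{Step 3 ($p$-values).} Let $\eta_i=(2\ell-\widehat w_i)_+$ and draw independent vectors $\xi^0,\dots,\xi^b\sim\cN(0,\diag(\eta))$. Their role is to keep the variances away from zero. With the convention $0/0=+\infty$, set
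$$
W=AX+\xi^0,\quad N^j=AY^{k+2b+j}+\xi^j\ \ (1\leq j\leq b),\quad s_i^2=\frac1b\sum_{j=1}^b(N_i^j)^2,\quad p_i=\Phi\bigg(\frac{W_i+\widehat\theta}{s_i}\bigg).
$$
For $R_2$, take $\widehat\theta=\av{X_i}$. For $R_1$, define for $j=1,2$ and for $\nu'\in\cM_2$ with mean $\theta'$
$$
\widehat\varphi_j=\frac{\av{\exp(\mathrm{i}jW_i/L)}}{\av{\cos(jN_i^1/L)}},\qquad \varphi_j(\nu')=\int e^{\mathrm{i}j(y-\theta')/L}\,\nu'(dy),
$$
with $\widehat\varphi_j=0$ if the denominator vanishes. Then take for $\widehat\theta$ the mean of a minimizer $\widehat\nu$ of $\sum_{j=1,2}|\widehat\varphi_j-\varphi_j(\nu')|$ over the compact set $\cM_2$.

\medskip\noindent\emph{Step 4 (level).} Let $\widehat\Delta=1/b+b\,\widehat r^{\,2}$ for $R_1$ and $\widehat\Delta=1/b+b\,\widehat r^{\,2}+\widehat\rho^{\,1/2}$ for $R_2$. Let $\widehat\alpha=\alpha-\kappa\widehat\Delta$. If $\widehat\alpha<\alpha/2$, reject nothing. Otherwise apply BH at level $\widehat\alpha$, that is, reject $\{i:p_i\leq T\}$, where
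$$
T=\max\{t\in[0,1]:\Ghat(t)\geq t/\widehat\alpha\},\qquad \Ghat(t)=\av{\ind{p_i\leq t}}.
$$

\subsection{Intermediate results}\label{sec:inter}

Assume $b\geq1$. The analysis involves the unobserved quantities
$$
\Omega=K\Sigma K^T,\quad w_i=\Omega_{ii},\quad r=\frac{\|\Omega\|_F}{m},\quad \Xi=P\Omega P+\diag(\eta),\quad v_i=\Xi_{ii},\quad \Delta=\frac1b+br^2 .
$$
Since $K$ and $P$ are contractions, we have
\begin{equation}\label{eq:basic}
\tr\Omega\leq Lm,\qquad\|\Omega\|\leq mr,\qquad\av{v_i}\leq2L,\qquad \max(r,m^{-1/2})\leq\Delta .
\end{equation}
Let $\omega(v)=v^{-1/2}$ for $v\geq\ell$, and extend $\omega$ to $[0,\ell]$ by its second order Taylor polynomial at $\ell$. This gives a positive, bounded and decreasing $C^2$ function. We will often use that, by Markov's inequality,
\begin{equation}\label{eq:mass}
\nu([1/L,2L])\geq1/(2L)\qquad\text{for all }\nu\in\cM.
\end{equation}

\begin{lemma}\label{lem:Q}
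There is $\underline t\in(0,\alpha/2)$, depending only on $(\alpha,L)$, such that for all $\nu\in\cM$ and all $a_1,\dots,a_m\geq0$ with $\av{a_i}\leq2L$, the function
$$
Q(t)=\frac1t\av{\int\Phi\big(\Phi^{-1}(t)-y\,\omega(a_i)\big)\,\nu(dy)}
$$
is decreasing on $(0,1)$ and satisfies $Q(2\underline t)\geq2/\alpha$ and $-C\leq Q'\leq-c$ on $I=[\underline t,(1+\alpha)/2]$. In particular, for $\alpha'\in[\alpha/2,\alpha]$, the equation $Q(t)=1/\alpha'$ has a unique solution, which lies in $[2\underline t,\alpha]$.
\end{lemma}

Indeed, for $u\geq0$, the function $t\mapsto\Phi(\Phi^{-1}(t)-u)$ vanishes at $0$ and has the nonincreasing derivative $\exp(u\Phi^{-1}(t)-u^2/2)$. Its ratio $Q_u(t)$ to $t$ thus satisfies $-t^{-2}\leq Q_u'\leq0$. For $u>0$, we have $Q_u'<0$ and $Q_u(0+)=\infty$. By continuity and by monotonicity in $u$, these two facts hold uniformly for $u$ in a compact subset of $(0,\infty)$, the first one for $t\in I$. The lemma follows from \eqref{eq:mass}, from the fact that at least half of the $a_i$ are at most $4L$, and from $Q(\alpha)\leq1/\alpha$.

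Next, let $\xs=\Phi^{-1}(\ts)$, which is bounded by Lemma~\ref{lem:Q}, and let
$$
H(v)=\int\Phi\big(\xs-y\,\omega(v)\big)\,\nu(dy).
$$
For $v\geq\ell$, this is the probability of a rejection at threshold $\ts$ when the noise has variance $v$. In particular $\av{H(\Sigma_{ii})}=G(\ts)$. From $H'(v)=\omega'(v)\int y\,\phi(\xs-y\omega(v))\,\nu(dy)$, the moment bound and \eqref{eq:mass}, we get
\begin{equation}\label{eq:H}
-C\leq H'\leq0,\qquad |H''(v)|\leq C(1+v)^{-3/2},\qquad H'\leq-c\ \text{ on }[4\ell,L].
\end{equation}

The first proposition is the core of the proof. It shows that the covariance left by the filter is matched by a gain of power.

\begin{proposition}\label{prop:gain}
If $\gamma\leq c$, then with probability at least $1-C\gamma$,
$$
\av{H(w_i\vee4\ell)}\geq G(\ts)+c\,\gamma\,k\,r^2 .
$$
\end{proposition}

The second one shows that the centering nearly annihilates all smooth functions of the variances, at a small cost in power.

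\begin{proposition}\label{prop:center}
On an event of probability at least $1-\zeta/4$, determined by the first two batches, the following holds:
\begin{itemize}
\item[(a)] $\av{\ind{v_i<\ell}}\leq C\Delta$;
\item[(b)] $|P\,(a(v_i))_{i\leq m}|^2\leq Cm\Delta$ for every absolutely continuous $a:[0,\infty)\to\R$ such that $|a'(v)|\leq(1+v)^{-3/2}$;
\item[(c)] $\av{H(v_i)}\geq\av{H(w_i\vee4\ell)}-C\Delta$.
\end{itemize}
\end{proposition}

The third one bounds the fluctuations of the corrected statistics. Let $\P'$ and $\E'$ denote probability and expectation given the first two batches. Let $g\sim\cN(0,1)$ and $S\geq0$ be independent, with $bS^2\sim\chi^2_b$.

\begin{proposition}\label{prop:fluct}
Let $\chi:[0,\infty)\to[0,1]$ and $f:\R\times[0,\infty)\to[-1,1]$ be measurable. Assume that $F(y,v)=\E f(y+\sqrt v\,g,\sqrt v\,S)$ satisfies, for all $y\in\R$ and $v\geq\ell$,
\begin{equation}\label{eq:F}
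|\partial_yF|+|\partial_y^2F|\leq C_0,\qquad|\partial_v\partial_yF|\leq C_0(1+|y|)(1+v)^{-3/2}.
\end{equation}
Then, on the event of Proposition~\ref{prop:center},
$$
\E'\left|\av{\chi(\tau_i)f(W_i+\theta,s_i)}-\av{\int\chi(y)F(y,v_i)\,\nu(dy)}\right|\leq C\Delta,
$$
where $C$ also depends on $C_0$. The same bound holds if $\nu$ is replaced by $\delta_0$.
\end{proposition}

\subsection{Deduction of Theorem~\ref{th:upper}}

Let $\varepsilon_0=1/b$ in case (i) and $\varepsilon_0=1/b+\rho(\Sigma)^{1/2}$ in case (ii), and let $\Delta_+=\varepsilon_0+br^2$. It suffices to obtain a loss of at most $\varepsilon_0$ times a constant depending on $(\alpha,\zeta,L,\kappa)$. Note that $\cE(\emptyset,\varepsilon)$ always holds for $\varepsilon\geq1$. If $b<\kappa$, nothing is rejected and $\min(\sqrt m,n)\leq(\Lambda+3)(\kappa+1)$, so the theorem holds for $C_\star$ large. We thus assume $b\geq\kappa$.

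Choose $\gamma$ so small that Proposition~\ref{prop:gain} applies with $C\gamma\leq\zeta/4$. For independent $U,U'\sim\cN(0,\Omega)$, we have $\E(U^TU')^2=\|\Omega\|_F^2$ and $\E(U^TU')^4\leq9\|\Omega\|_F^4$. Also, $\widehat\rho$ is distributed as $\rho(\Sigma)\chi^2_{2b}/(2b)$. By Chebyshev's inequality,
\begin{equation}\label{eq:Dhat}
\Delta_+/2\leq\widehat\Delta\leq2\Delta_+
\end{equation}
with probability at least $1-C/b$, which exceeds $1-\zeta/4$ for $\kappa$ large. From now on, we fix the first two batches so that \eqref{eq:Dhat} and the conclusions of Propositions~\ref{prop:gain} and~\ref{prop:center} hold. This also fixes $\widehat\alpha$. It remains to show that the procedure succeeds with $\P'$-probability at least $1-\zeta/4$.

Since $H\leq1$, Proposition~\ref{prop:gain} gives $br^2\leq C/(\gamma\Lambda)$, which is at most $\alpha/(8\kappa)$ for $\Lambda$ large. If $\widehat\alpha<\alpha/2$, then $\Delta_+>\alpha/(4\kappa)$, hence $\varepsilon_0\geq\alpha/(8\kappa)$ and rejecting nothing is good enough. We thus assume $\widehat\alpha\geq\alpha/2$, which implies $\Delta\leq\Delta_+\leq1/\kappa$.

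\medskip\noindent\emph{The mean effect.} We first show that
\begin{equation}\label{eq:theta}
\P'\big(|\widehat\theta-\theta|\leq C_1\Delta_+\big)\geq1-\zeta/8 .
\end{equation}
In case (ii), this follows from $\E'(\widehat\theta-\theta)^2\leq\rho(\Sigma)+L/m$.

In case (i), apply Proposition~\ref{prop:fluct} to $f(w,s)=\cos(jw/L)$ and $f(w,s)=\sin(jw/L)$. Apply it also with $\delta_0$ in place of $\nu$, in which case $W$ is distributed as $N^1$. By Markov's inequality, with probability at least $1-\zeta/8$, for $j=1,2$, the numerator and the denominator of $\widehat\varphi_j$ are $\varphi_j(\nu)D_j+O(\Delta)$ and $D_j+O(\Delta)$. Here $D_j=\av{\exp(-j^2v_i/(2L^2))}\geq e^{-2}$ by Jensen's inequality and \eqref{eq:basic}. For $\kappa$ large, we obtain $\widehat\varphi_j=\varphi_j(\nu)+O(\Delta)$, and hence $\varphi_j(\widehat\nu)=\varphi_j(\nu)+O(\Delta)$. The last relation extends trivially to $j=0$ and, by conjugation, to $j=-1$.

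Now $\varphi_j(\nu)=\pi_0z_0^j+(1-\pi_0)z_1^j$, with $z_0=e^{-\mathrm{i}\theta/L}$ and $z_1=e^{\mathrm{i}\pi_0\mu/L}$. As $1/L\leq\mu\leq L$ on $\cM_2$, the arguments of $z_0$ and $z_1$ lie in $[-1,0]$ and $[L^{-3},1]$. Let $\widehat z_0,\widehat z_1$ be the corresponding points for $\widehat\nu$. The function $z^{-1}(z-z_1)(z-\widehat z_0)(z-\widehat z_1)$ is a combination of $z^{-1},1,z,z^2$ with bounded coefficients. Integrating it against the two laws on the unit circle gives
$$
\pi_0\,|z_0-z_1|\,|z_0-\widehat z_0|\,|z_0-\widehat z_1|\leq C\Delta .
$$
Therefore $|z_0-\widehat z_0|\leq C\Delta$, which proves \eqref{eq:theta}.

\medskip\noindent\emph{The threshold.} Let $\widetilde Q$ be the function of Lemma~\ref{lem:Q} for $a_i=v_i$, let $\widetilde G(t)=t\widetilde Q(t)$, and let $\tilde t$ solve $\widetilde Q(\tilde t)=1/\widehat\alpha$. By that lemma, for $t\in I$, the difference $\widetilde G(t)-t/\widehat\alpha$ has the sign of $\tilde t-t$ and
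\begin{equation}\label{eq:slope}
|\widetilde G(t)-t/\widehat\alpha|\geq2c_0|t-\tilde t| .
\end{equation}
For $t\in I$, $x=\Phi^{-1}(t)$ and $|h|\leq1$, take $f(w,s)=\ind{w+h\geq xs}$. Then $F(y,v)=\E\,\Phi(xS-(y+h)/\sqrt v)$ satisfies \eqref{eq:F}. Since $2(1-\E S)=\E(S-1)^2\leq\E(S^2-1)^2=2/b$, a Taylor expansion gives
$$
F(y,v)=\Phi\big(x-y\,\omega(v)\big)+O(1/b+|h|)\qquad\text{for }v\geq\ell .
$$
Let $\Vhat(t)=\av{\ind{\tau_i=0,\ p_i\leq t}}$, and take $\kappa\geq C_1$. On the event in \eqref{eq:theta}, the indicator $\ind{p_i\leq t}$ lies between the two values of $f(W_i+\theta,s_i)$ for $h=\pm C_1\Delta_+$. We apply Proposition~\ref{prop:fluct} to these two functions, with $\chi=1$ and with $\chi(y)=\ind{y=0}$, and we use Proposition~\ref{prop:center}(a). This provides, for each $t\in I$, a random variable $\err(t)\geq0$ with $\E'\err(t)\leq C\Delta_+$ such that, on the event in \eqref{eq:theta},
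$$
|\Ghat(t)-\widetilde G(t)|\leq\err(t),\qquad|\Vhat(t)-\pi_0t|\leq\err(t).
$$

Let $c_1=\min(\alpha c_0,1-\alpha)/2$ and consider the points
$$
t_-=\tilde t-C_2\Delta_+,\qquad t_j=\tilde t+C_2\Delta_+(1+c_1)^j\quad(0\leq j\leq j_{\max}),
$$
where $j_{\max}$ is the first index with $t_j\geq\alpha$. All of them lie in $I$ if $\kappa$ is large compared with $C_2$. By Markov's inequality and a geometric sum, $\err(t)<c_0|t-\tilde t|$ holds at all these points with probability at least $1-C/C_2$, where $C$ does not depend on $C_2$. We choose $C_2$ so that $C/C_2\leq\zeta/8$, and we work on the intersection of this event with the one in \eqref{eq:theta}.

By \eqref{eq:slope}, we have $\Ghat(t_-)\geq t_-/\widehat\alpha$. For $j<j_{\max}$ and $t\in[t_j,t_{j+1}]$, \eqref{eq:slope} and the choice of $c_1$ give
$$
\Ghat(t)\leq\Ghat(t_{j+1})<t_{j+1}/\widehat\alpha-c_0(t_{j+1}-\tilde t)\leq t_j/\widehat\alpha\leq t/\widehat\alpha .
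$$
Since $T\leq\alpha$, we conclude that $t_-\leq T\leq t_0$.

\medskip\noindent\emph{The FDP and the power.} Using $\Ghat(T)\geq T/\widehat\alpha$ and \eqref{eq:Dhat}, we get
$$
\FDP=\frac{\Vhat(T)}{\Ghat(T)}\leq\widehat\alpha\,\frac{\Vhat(t_0)}{t_-}\leq\pi_0\widehat\alpha+C\Delta_+\leq\pi_0\alpha-\Big(\frac{\kappa}{2L}-C\Big)\Delta_+ .
$$
We fix $\kappa$ large enough for all the previous requirements and for the right-hand side to be at most $\pi_0\alpha$. Then
\begin{equation}\label{eq:pow}
\Pow\geq(1-\pi_0\alpha)\,\Ghat(T)\geq(1-\pi_0\alpha)\,t_-/\alpha .
\end{equation}
Propositions~\ref{prop:gain} and~\ref{prop:center}(c) give $\widetilde G(\ts)=\av{H(v_i)}\geq\ts/\alpha+c\gamma kr^2-C\Delta$. Moreover, $1/\widehat\alpha-1/\alpha\leq C\kappa\Delta_+$. Hence $\widetilde Q(\ts)-\widetilde Q(\tilde t)\geq c\gamma kr^2-C\kappa\Delta_+$. By the mean value theorem and Lemma~\ref{lem:Q},
$$
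t_--\ts\geq c\gamma kr^2-C\kappa\Delta_+=(c\gamma\Lambda-C\kappa)\,br^2-C\kappa\varepsilon_0 .
$$
We finally fix $\Lambda$ large enough for the earlier requirement and for $c\gamma\Lambda\geq C\kappa$. Then \eqref{eq:pow} yields $\Pow\geq\bs-C\kappa\varepsilon_0$. Theorem~\ref{th:upper} is thus reduced to the three propositions.

\subsection{Proof of Proposition~\ref{prop:gain}}

We first replace $H$ by a minorant whose slope never vanishes. Let $h_i=-H'(\Sigma_{ii})\in[c,C]$. For a constant $D\geq1$, define the convex function $\psi$ on $\R$ by
$$
\psi(0)=0,\qquad\psi'(x)=\min\{\max(1+Dx,1/D),D\}.
$$
We claim that, for $D$ large enough in terms of $(\alpha,L)$,
\begin{equation}\label{eq:minor}
H(v\vee4\ell)-H(\Sigma_{ii})\geq-h_i\,\psi(v-\Sigma_{ii})\qquad\text{for all }v\geq0 .
\end{equation}
Put $x=v-\Sigma_{ii}\geq-L$ and recall that $\Sigma_{ii}\geq8\ell$. By \eqref{eq:H}, the function $y\mapsto-H'(\Sigma_{ii}+y)/h_i$ equals $1$ at $0$, is bounded and Lipschitz, and is at least $c$ on $[-4\ell,0]$. For $D$ large, it is therefore at most $\psi'$ on $[0,\infty)$ and at least $\psi'$ on $[-4\ell,0]$. This gives \eqref{eq:minor} for $x\geq-4\ell$. For $x<-4\ell$, the left-hand side of \eqref{eq:minor} is at least $4\ell c$ and the right-hand side is at most $C(1+L)/D$. The claim follows, and we fix $D$.

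We also have, for $v\geq0$, $x=v-\Sigma_{ii}$ and $d\in\R$,
\begin{equation}\label{eq:taylor}
\psi(x+d)-\psi(x)-\psi'(x)d\leq Cd^2/(1+v).
\end{equation}
If $v\leq2(L+1)$, this holds because $\psi'$ is Lipschitz. Otherwise, as $\psi$ is affine on $[1,\infty)$, the left-hand side vanishes unless $|d|\geq v/2$, and it is then at most $D|d|\leq2Dd^2/v$.

Now set
$$
\Sigma_j=K_j\Sigma K_j^T,\qquad r_j=\|\Sigma_j\|_F/m,\qquad\Psi_j=-\av{h_i\,\psi\big((\Sigma_j)_{ii}-\Sigma_{ii}\big)}.
$$
We have $\Psi_0=0$, and by \eqref{eq:minor} it suffices to prove $\Psi_k\geq c\gamma kr^2$. Let $\E_j$ denote expectation given $Y^1,\dots,Y^j$. Under this conditioning, $Z=Z^{j+1}$ has law $\cN(0,\Sigma_j)$ and
$$
\Sigma_{j+1}=(I_m-\gamma_ZZZ^T)\,\Sigma_j\,(I_m-\gamma_ZZZ^T),\qquad\gamma_Z=\gamma/(m+|Z|^2).
$$
The eigenvalues of $I_m-\gamma_ZZZ^T$ lie in $[1-\gamma,1]$. Hence $\tr\Sigma_j\leq Lm$ and $(1-\gamma)^2r_j\leq r_{j+1}\leq r_j$. Since $k\geq1/\gamma$ and $(1-\gamma)^{1/\gamma}\geq1/4$, the sum $\Theta=\sum_{j=0}^{k-1}r_j^2$ satisfies
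\begin{equation}\label{eq:Theta}
\Theta\geq kr^2\qquad\text{and}\qquad\Theta\geq r_0^2/(256\gamma).
\end{equation}

From step $j$ to step $j+1$, the $i$-th diagonal entry changes by $d_i+d_i'$, where
$$
d_i=-2\gamma_ZZ_i(\Sigma_jZ)_i,\qquad d_i'=\gamma_Z^2Z_i^2\,Z^T\Sigma_jZ\geq0 .
$$
Let $B_j$ be the diagonal matrix with entries $h_i\psi'((\Sigma_j)_{ii}-\Sigma_{ii})\in[c,C]$. We use \eqref{eq:taylor} for $d_i$ and the Lipschitz property of $\psi$ for $d_i'$. This gives $\Psi_{j+1}-\Psi_j\geq M_j-M_j'$, with
$$
M_j=\frac{2\gamma_Z}{m}\,Z^TB_j\Sigma_jZ,\qquad M_j'=C\av{d_i'+\frac{d_i^2}{1+(\Sigma_j)_{ii}}}.
$$

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Sigma_j$. In an eigenbasis, $Z$ has coordinates $\sqrt{\lambda_l}\,g_l$, with $g_l$ i.i.d. $\cN(0,1)$. By symmetry, the matrix $\Gamma=\E_j[ZZ^T/(m+|Z|^2)]$ is diagonal in this basis. By the Cauchy-Schwarz inequality, its entries satisfy
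$$
\lambda_l\,\E_j\frac{g_l^2}{m+|Z|^2}\geq\frac{\lambda_l}{\E_j[g_l^2(m+|Z|^2)]}=\frac{\lambda_l}{m+\tr\Sigma_j+2\lambda_l}\geq\frac{\lambda_l}{(1+3L)m}.
$$
Thus $\Sigma_j\Gamma$ is symmetric and nonnegative, with trace at least $cmr_j^2$. It follows that
\begin{equation}\label{eq:drift}
\E_jM_j=\frac{2\gamma}{m}\tr(B_j\Sigma_j\Gamma)\geq c\gamma r_j^2 .
\end{equation}

For a standard Gaussian vector $\mathbf g$ and any matrix $B$, we have $\E(\mathbf g^TB\mathbf g)^2\leq(\tr B)^2+2\|B\|_F^2$. For $B=\Sigma_j^{1/2}B_j\Sigma_j^{3/2}$ and for $B=\Sigma_j^2$, both $|\tr B|$ and $\|B\|_F$ are at most $C\|\Sigma_j\|_F^2$. Since $\gamma_Z\leq\gamma/m$ and $\av{d_i'}\leq\gamma^2Z^T\Sigma_jZ/m^2$, we obtain
$$
(\E_jM_j^2)^{1/2}\leq C\gamma r_j^2,\qquad\big(\E_j\av{d_i'}^2\big)^{1/2}\leq C\gamma^2r_j^2 .
$$
The Cauchy-Schwarz inequality also gives $(\E_jd_i^4)^{1/2}\leq C\gamma^2m^{-2}(\Sigma_j)_{ii}(\Sigma_j^3)_{ii}$. As $\tr\Sigma_j^3\leq Lm^3r_j^2$, Minkowski's inequality yields $(\E_jM_j'^2)^{1/2}\leq C\gamma^2r_j^2$. Together with \eqref{eq:drift}, this shows that for $\gamma$ small enough,
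$$
\E_j(M_j-M_j')\geq2c_2\gamma r_j^2,\qquad\E_j(M_j-M_j')^2\leq C_3\gamma^2r_0^2r_j^2 .
$$

We conclude with the inequality of \citet{DS1965}: if $(S_j)$ is a square integrable martingale with $S_0=0$ and predictable quadratic variation $(V_j)$, then $\P(\exists j:S_j\geq a+a'V_j)\leq1/(1+aa')$ for all $a,a'>0$. We apply it to the martingale with increments $\E_j(M_j-M_j')-(M_j-M_j')$, for which $V_k\leq C_3\gamma^2r_0^2\Theta$. We take $a=c_2r_0^2/512$ and $a'=c_2/(2C_3\gamma r_0^2)$. Then $aa'=c/\gamma$, and $a+a'V_k\leq c_2\gamma\Theta$ by \eqref{eq:Theta}. Hence, with probability at least $1-C\gamma$,
$$
\Psi_k\geq2c_2\gamma\Theta-S_k\geq c_2\gamma\Theta\geq c_2\gamma kr^2,
$$
which proves Proposition~\ref{prop:gain}.

\subsection{Proof of Proposition~\ref{prop:center}}

Let $q(v)=(1+v)^{-1/2}$, $u_i=w_i+\eta_i$ and $\widehat u_i=\widehat w_i+\eta_i=\widehat w_i\vee2\ell$. Let $\bar u_i$ be the smallest value of $\widehat u$ in the group of $i$. We show that the four numbers $q(v_i)$, $q(u_i)$, $q(\widehat u_i)$ and $q(\bar u_i)$ are close in mean square.

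Given the first batch, $\widehat w_i=\varsigma_iw_i$ with $\E(\varsigma_i-1)^2\leq1/b$, where we set $\varsigma_i=1$ if $w_i=0$. The event of the proposition is $\{\av{(\varsigma_i-1)^2}\leq4/(\zeta b)\}$. The function $\varsigma\mapsto q(\varsigma w_i+\eta_i)$ takes values in $[0,1]$ and is $1$-Lipschitz on $[1/2,\infty)$. Hence $|q(\widehat u_i)-q(u_i)|\leq2|\varsigma_i-1|$. Moreover, the ranges of $q(\widehat u_i)$ over the $b$ groups add up to at most $1$. On our event, we thus have
\begin{equation}\label{eq:q1}
\av{(q(\widehat u_i)-q(u_i))^2}\leq C/b,\qquad\av{(q(\widehat u_i)-q(\bar u_i))^2}\leq2/b .
\end{equation}

Let $P_0$ be the projection that subtracts the group means, let $\Omega'=P_0\Omega P_0$ and let $d_i=\Omega'_{ii}-w_i$. If $i$ belongs to the group $J$ and $\Omega_J$ is the corresponding principal submatrix, then
$$
d_i=-\frac{2(\Omega_J\one)_i}{|J|}+\frac{\one^T\Omega_J\one}{|J|^2}.
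$$
It follows that $\sum_{i\in J}d_i=-\one^T\Omega_J\one/|J|$ and $\sum_{i\in J}d_i^2\leq9\|\Omega_J\|^2/|J|$. Therefore
\begin{equation}\label{eq:d}
\sum_{i\in J}d_i\leq0\ \text{ for each group }J,\qquad\av{d_i^2}\leq18\,br^2 .
\end{equation}
Next, $P=(I_m-oo^T)P_0$, where $o$ is a unit vector or zero. Thus $v_i=u_i+d_i+d_i'$, with
\begin{equation}\label{eq:dprime}
d_i'=-2o_i(\Omega'o)_i+o_i^2\,o^T\Omega'o,\qquad\av{|d_i'|}\leq3\|\Omega'\|/m\leq3r .
\end{equation}
Since $u_i+d_i\geq0$, and since $q$ is $1$-Lipschitz with values in $[0,1]$, we have $(q(v_i)-q(u_i))^2\leq2d_i^2+2|d_i'|$. With \eqref{eq:q1}, \eqref{eq:d} and \eqref{eq:dprime}, this shows that
\begin{equation}\label{eq:q2}
\text{any two of }q(v_i),\ q(u_i),\ q(\widehat u_i),\ q(\bar u_i)\text{ have a mean square difference at most }C\Delta .
\end{equation}

As $\widehat u_i\geq2\ell$, the inequality $v_i<\ell$ forces $q(v_i)-q(\widehat u_i)\geq c$. This gives (a). For (b), we have $|a(v_i)-a(\bar u_i)|\leq2|q(v_i)-q(\bar u_i)|$, and $P$ annihilates the vector $(a(\bar u_i))_i$, which is constant on each group.

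For (c), \eqref{eq:H} gives
$$
H(v_i)\geq H(u_i)+H'(\bar u_i)\,d_i-C|q(u_i)-q(\bar u_i)|\,|d_i|-Cd_i^2-C|d_i'| .
$$
The second term has a nonnegative average by \eqref{eq:d}, because $H'(\bar u_i)$ is nonpositive and constant on each group. The last three terms have an average $O(\Delta)$. Finally, $H(u_i)\geq H(w_i\vee4\ell)$ unless $u_i>w_i\vee4\ell$. In that case $\eta_i>0$, so that $\widehat u_i=2\ell$ while $u_i>4\ell$. By \eqref{eq:q2}, this happens for at most $Cm\Delta$ indices. This proves (c).

\subsection{Proof of Proposition~\ref{prop:fluct}}

Besides the fact that each $\tau_i$ has law $\nu$ with $\int y^2\nu(dy)\leq L$, we only use the following property of $\tau$: for all square integrable functions $a_1,\dots,a_m$,
\begin{equation}\label{eq:V}
\var\Big(\sum_ia_i(\tau_i)\Big)\leq2\sum_i\var a_i(\tau_i).
\end{equation}
It is clear for independent effects. For a random permutation, it follows from the variance formula of \citet{Hoe1951}, which gives the factor $m/(m-1)$ in place of $2$.

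Let $N^0=AY+\xi^0$. Under $\P'$, the vectors $N^0,\dots,N^b$ are i.i.d. $\cN(0,\Xi)$ and independent of $\tau$. Since $A\one=0$,
$$
W+\theta\one=\tau+e+N^0,\qquad e=(A-I_m)(\tau-\theta\one).
$$
The matrix $A-I_m=(P-I_m)K+(K-I_m)$ has norm at most $2$ and rank at most $b+1+k\leq\sqrt m$. Hence $\E'|e|^2\leq C\sqrt m$ by \eqref{eq:V}. By Proposition~\ref{prop:center}(a), we may restrict both averages in the statement to the indices in $\cI=\{i:v_i\geq\ell\}$, at a cost $O(\Delta)$. For $i\in\cI$, let
$$
f_i=\chi(\tau_i)f(W_i+\theta,s_i),\qquad z_i=\chi(\tau_i)\,\partial_yF(\tau_i,v_i),\qquad\tilde z_i=\chi(\tau_i)\,\partial_yF(\tau_i+e_i,v_i),
$$
and set these three quantities to zero outside $\cI$. Write $z=\bar z+z^\circ$ with $\bar z=\E'z$.

We first consider the mean given $\tau$. By Taylor's formula,
$$
\E'\big[\av{f_i}\,\big|\,\tau\big]=\frac1m\sum_{i\in\cI}\chi(\tau_i)F(\tau_i,v_i)+\frac{\bar z^Te}{m}+\frac{(z^\circ)^Te}{m}+O\Big(\frac{|e|^2}{m}\Big).
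$$
The first term has the required expectation and the second one is centered. By \eqref{eq:V}, both have a standard deviation $O(m^{-1/2})$. If $\Pi$ is the orthogonal projection onto the range of $A-I_m$, then $|(z^\circ)^Te|\leq|\Pi z^\circ|\,|e|$, and $\E'|\Pi z^\circ|^2\leq C\sqrt m$ by \eqref{eq:V}. The last two terms are thus $O(m^{-1/2})$ in $L^1(\P')$. All these errors are $O(\Delta)$ by \eqref{eq:basic}.

We next consider the variance given $\tau$. For $i\in\cI$, the variable $f_i$ is a function, bounded by $1$, of the standard Gaussian vector $(N_i^0,\dots,N_i^b)/\sqrt{v_i}$. Two such vectors have the cross-covariance matrix $\varrho_{ij}I_{b+1}$, where $\varrho_{ij}=\Xi_{ij}/\sqrt{v_iv_j}$. By Mehler's formula, the covariance of $f_i$ and $f_j$ is the sum over $l\geq1$ of $\varrho_{ij}^l$ times the scalar product of their Hermite components of degree $l$. The terms with $l\geq2$ contribute at most $\varrho_{ij}^2$. As $f_i$ is even in each of $N_i^1,\dots,N_i^b$, its component of degree one is $\tilde z_iN_i^0$. Therefore
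\begin{equation}\label{eq:mehler}
\var'\Big(\sum_if_i\,\Big|\,\tau\Big)\leq\tilde z^T\Xi\tilde z+\sum_{i,j\in\cI}\varrho_{ij}^2\leq\tilde z^TP\Omega P\tilde z+Cm+Cm^2r^2 .
\end{equation}
Since $|\tilde z-z|\leq C|e|$ and $\|\Omega\|\leq mr$, we have
$$
\tilde z^TP\Omega P\tilde z\leq3mr|P\bar z|^2+3(z^\circ)^TP\Omega Pz^\circ+Cmr|e|^2 .
$$
For $i\in\cI$, we have $\bar z_i=a(v_i)$ with $a(v)=\int\chi(y)\,\partial_yF(y,v\vee\ell)\,\nu(dy)$. By \eqref{eq:F}, the function $a$ is bounded and $|a'(v)|\leq C(1+v)^{-3/2}$. Parts (a) and (b) of Proposition~\ref{prop:center} then give $|P\bar z|^2\leq Cm\Delta$. By \eqref{eq:V}, the middle term has an expectation at most $C\tr\Omega\leq Cm$. The expectation of \eqref{eq:mehler} is thus at most
$$
Cm^2\big(r\Delta+rm^{-1/2}+m^{-1}+r^2\big)\leq Cm^2\Delta^2 .
$$
This proves Proposition~\ref{prop:fluct} and completes the proof of Theorem~\ref{th:upper}.

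\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

\subsection{A Neyman-Pearson bound}

In this section all variances equal $1$, so that $\ts$, $\xs$ and $\bs$ depend only on $(\alpha,\nu)$. Define
$$
\lambda=\frac1{\pi_0}\int_{y>0}e^{\xs y-y^2/2}\,\nu(dy),\qquad\vartheta(y)=\ind{y>0}-\lambda\ind{y=0},\qquad\Gain(R)=\frac1m\sum_{i\in R}\vartheta(\tau_i).
$$
Let $\phi_v$ be the density of $\cN(0,v)$ and $D_v(x)=\int\vartheta(y)\phi_v(x-y)\,\nu(dy)$. The largest expected gain of a single test under $\cN(0,v)$ noise is $J(v)=\int(D_v)_+$. It is nonincreasing in $v$, because a test can add noise to its observation.

The function $D_1/\phi$ has a positive derivative and vanishes at $\xs$. Hence
$$
J(1)=\bs-\lambda\pi_0\ts=G(\ts)-\ts G'(\ts).
$$
By Lemma~\ref{lem:Q} and \eqref{eq:mass}, we have $J(1)\geq c$ and $c\leq\lambda\leq C$ uniformly over $\cM$. Also, $|J(v)-J(1)|\leq C\int|\phi_v-\phi|\leq C|v-1|$ for $v\geq1/2$. Finally, $\partial_vD_v=D_v''/2$ in $L^1(\R)$ and $D_1$ vanishes at a single point, so that
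\begin{equation}\label{eq:Jprime}
J'(1)=\frac12\int_{\xs}^\infty D_1''=-\frac12D_1'(\xs)<0 .
\end{equation}

If $\FDP(R)\leq\pi_0\alpha$, the ratio of false to true discoveries is at most $\pi_0\ts/\bs$. Therefore,
\begin{equation}\label{eq:NP1}
\text{on }\cE(R,\varepsilon),\qquad\Gain(R)\geq\Pow(R)\,J(1)/\bs\geq J(1)-\varepsilon .
\end{equation}

To bound the gain from above, suppose that the pairs $(\tau_i,O_i)$ are i.i.d. given a latent variable $\mathcal F$. Suppose also that $R$ is a function of $\mathcal F$, of the $O_i$ and of independent randomness. Let $\bar\vartheta_i=\E[\vartheta(\tau_i)\mid O_i,\mathcal F]$, and let $J_{\mathcal F}=\E[(\bar\vartheta_1)_+\mid\mathcal F]$, which is the largest conditional expected gain of a test based on $O_1$. Then
\begin{equation}\label{eq:NP2}
\Gain(R)\leq J_{\mathcal F}+T_1+T_2,\qquad T_1=\av{(\bar\vartheta_i)_+}-J_{\mathcal F},\qquad T_2=\frac1m\sum_{i\in R}\big(\vartheta(\tau_i)-\bar\vartheta_i\big).
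\end{equation}
Given $\mathcal F$, the variable $mT_1$ is a sum of independent, centered and bounded terms. So is $mT_2$ given $\mathcal F$, the $O_i$ and $R$. In particular, $\E T_1^2+\E T_2^2\leq C/m$.

\subsection{Proof of (i)}

Here the constants may depend on $\nu$. First take $\Sigma=I_m$, $O_i=X_i$ and a trivial $\mathcal F$, so that $J_{\mathcal F}=J(1)$. The replicates then act as independent randomness. The variable $(\bar\vartheta_1)_+$ is not constant. By the central limit theorem, $\P(T_1<-2c/\sqrt m)\geq0.48$ for $c$ small and $m$ large. Given $X$ and $R$, we have $T_2\leq c/\sqrt m$ with probability at least $0.48$ for $m$ large. This follows from Chebyshev's inequality if the conditional variance of $mT_2$ is at most $c^2m/2$, and from the Berry-Esseen theorem otherwise. By \eqref{eq:NP1} and \eqref{eq:NP2},
\begin{equation}\label{eq:indep}
\P\big(\cE(R,c/\sqrt m)\big)\leq1-0.48^2<4/5\qquad\text{for }\Sigma=I_m .
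\end{equation}

It remains to obtain a loss $c/n$ when $n\leq c'\sqrt m$, where $c'>0$ may be chosen as small as we wish. Let $d=Bn^2$ for a large integer $B$. Draw $e_1,\dots,e_m$ independently and uniformly on the unit sphere of $\R^d$, and let $\Sigma_{ij}=e_i^Te_j$. This is a correlation matrix. We realize the noise as $Y_i=e_i^Tf^0$ and $Y_i^j=e_i^Tf^j$, where $f^0,\dots,f^n$ are i.i.d. $\cN(0,I_d)$.

Let $\mathcal F=(f^0,\dots,f^n)$, and let $f^\perp$ be the component of $f^0$ orthogonal to $f^1,\dots,f^n$. Use an orthonormal basis whose first $n$ vectors span $f^1,\dots,f^n$ and whose next vector is $f^\perp/|f^\perp|$. Let $O_i$ consist of $X_i$ and of the first $n$ coordinates of $e_i$. The data are a function of $\mathcal F$ and of the $O_i$, so \eqref{eq:NP2} applies. Given $\mathcal F$,
$$
X_i=\tau_i+(\text{a known linear function of }e_{i,1},\dots,e_{i,n})+|f^\perp|\,e_{i,n+1}.
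$$
If the first $n+1$ coordinates of $\sqrt d\,e_i$ were i.i.d. $\cN(0,1)$, we would have $J_{\mathcal F}=J(v)$ with $v=|f^\perp|^2/d$. By \citet{DF1987}, for $n+1\leq d-4$, their law is within total variation distance $2(n+4)/(d-n-4)$ of this Gaussian law. As $J_{\mathcal F}$ is a supremum of expectations of uniformly bounded functions,
$$
J_{\mathcal F}\leq J(v)+Cn/d=J(v)+C/\sqrt{Bd}.
$$

Now $dv\sim\chi^2_{d-n}$, and $\Phi(1/(4\sqrt2))>0.42$. For $B$ large, the central limit theorem thus gives $v\geq1+1/(4\sqrt d)$ with probability at least $0.4$. On this event, \eqref{eq:Jprime} and the monotonicity of $J$ give $J_{\mathcal F}\leq J(1)-3c_3/\sqrt d$, provided that $B$ is large. We fix such a $B\geq20$. By Chebyshev's inequality, $T_1+T_2\leq c_3/\sqrt d$ except with probability $Cd/m$, which is at most $0.1$ for $c'$ small. By \eqref{eq:NP1} and \eqref{eq:NP2}, the event $\cE(R,c_3/\sqrt d)$ then fails with probability at least $0.3$, on average over $\Sigma$.

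Finally, $m\rho(\Sigma)=|\sum_ie_i|^2/m$ has mean $1$ and variance at most $2/d$. Hence $\P(\rho(\Sigma)>2/m)\leq0.1$. Some realization of $\Sigma$ therefore has $\rho(\Sigma)\leq2/m$ and a failure probability at least $1/5$. As $\sqrt d=n\sqrt B$, this proves (i).

\subsection{Proof of (ii)}

By \eqref{eq:indep}, we may assume that $m\rho$ exceeds any given constant. Let $\Sigma$ have equi-correlation $\varrho=\rho/2$, so that $\rho(\Sigma)\leq\varrho+1/m\leq\rho$. We write $X_i=\tau_i+\sqrt\varrho\,U+\sqrt{1-\varrho}\,g_i$, where $U$ and the $g_i$ are i.i.d. $\cN(0,1)$. The replicates are independent of $X$ and their law does not depend on $\nu$.

We first show that a successful procedure estimates $\ts$. Apply \eqref{eq:NP2} with $\mathcal F=U$ and $O_i=X_i$. Since $J_{\mathcal F}=J(1-\varrho)$, we have $\Gain(R)\leq J(1)+C(\rho+m^{-1/2})$ with probability at least $0.95$, uniformly over $\nu\in\cM$. Suppose that $\cE(R,\varepsilon)$ holds as well, and let $\varepsilon'=\varepsilon+\rho+m^{-1/2}$. Then \eqref{eq:NP1} gives $\Gain(R)=J(1)+O(\varepsilon')$ and $\Pow(R)=\bs+O(\varepsilon')$. Hence
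\begin{equation}\label{eq:window}
\frac{|R|}{m}=\Pow(R)+\frac{\Pow(R)-\Gain(R)}{\lambda}=\frac{\ts}{\alpha}+O(\varepsilon').
\end{equation}

We now build two laws that are hard to distinguish and have different values of $\ts$. Let $h=\sqrt\varrho/10$ and $D=\lceil\log m\rceil$. The assumption on $\rho$ gives $hD^2\to0$ as $m\to\infty$. For a polynomial $p$ of degree at most $D$, the Markov brothers' inequality states that $\sup_{[0,1]}|p'|\leq2D^2\sup_{[0,1]}|p|$. When $hD^2\leq1/8$, it implies $\sup_{[0,1]}|p|\leq2\sup_{[2h,1]}|p|$, and then
$$
|p(0)-p(h)|\leq4hD^2\sup_{[2h,1]}|p| .
$$
By the Hahn-Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[2h,1]$, of norm at most $4hD^2$, such that $\int p\,d\sigma=p(0)-p(h)$ for all these polynomials. Taking $p=1$ shows that $\sigma_+$ and $\sigma_-$ have the same mass $s\leq2hD^2$. The probability measures
$$
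\nu_1=\tfrac12\big(\delta_0+\sigma_-+(1-s)\delta_1\big),\qquad\nu_0^h=\tfrac12\big(\delta_h+\sigma_++(1-s)\delta_1\big)
$$
have the same moments up to order $D$. Let $\nu_0$ be the translate of $\nu_0^h$ by $-h$. For $m$ large, $\nu_0$ and $\nu_1$ belong to $\cM$, and both have $\pi_0=1/2$.

Let $v\in[1/2,1]$. We expand $\phi_v(x-y)/\phi_v(x)$ in Hermite polynomials and use the Cauchy-Schwarz inequality. As both measures are supported in $[0,1]$, this gives
\begin{equation}\label{eq:match}
\int|(\nu_1-\nu_0^h)*\phi_v|\leq\Big(\sum_{j>D}\frac{2^j}{j!}\Big)^{1/2}=o(1/m).
\end{equation}
The laws of $X$ under $\nu_1$ and $\nu_0^h$ are therefore at total variation distance $o(1)$. Passing from $\nu_0$ to $\nu_0^h$ amounts to shifting $U$ by $1/10$, which costs at most $0.04$ in total variation. For $m$ large, the laws of the data under $\nu_0$ and $\nu_1$ are thus at distance at most $0.1$.

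On the other hand, translating $\nu_0$ by $h$ increases $G$ by at least $ch$ on $I$. By \eqref{eq:match} with $v=1$, the same holds when $\nu_0$ is replaced by $\nu_1$. Lemma~\ref{lem:Q} then gives $\ts(\nu_1)-\ts(\nu_0)\geq c\sqrt\rho$. If $\varepsilon/\sqrt\rho$ is small enough, and if $m$ and $m\rho$ are large enough, the two ranges that \eqref{eq:window} allows for $|R|/m$ under $\nu_0$ and $\nu_1$ are disjoint. Suppose that $\cE(R,\varepsilon)$ had a probability larger than $4/5$ under both laws. Each range would then have a probability at least $3/4$ under its own law, and the total variation distance would be at least $1/2$. This contradiction proves (ii).

\section{Discussion: the price of dependence in observations}\label{sec:discuss}

A power loss of order $1/n$ corresponds to a finite deficiency in the sense of \citet{HL1970}, as for Student's test compared with the $z$-test. Suppose that, given $\tau$, the individual observations are i.i.d. $\cN(\tau/\sqrt N,\Sigma)$. With $N$ observations, independent coordinates and known variances, BH operates at the point $(\pi_0\alpha,\bs)$. A bounded number of further observations makes up for the loss of both assumptions.

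\begin{corollary}\label{cor:def}
There is an integer $d=d(\alpha,\zeta,L)$ with the following property. For $d\leq N\leq\sqrt m$, some procedure $R$ based on $N+d$ observations satisfies
$$
\P\big(\FDP(R)\leq\pi_0\alpha\ \text{ and }\ \Pow(R)\geq\bs\big)\geq1-\zeta
$$
for all $\nu\in\cM_2$ and all $\Sigma\in\cS$.
\end{corollary}

To see this, note that $N+d$ observations give the model of Section~\ref{sec:model} with $n=N+d-1\geq N$ and with effects $a\tau_i$, where $a=(1+d/N)^{1/2}\leq\sqrt2$. The law of $a\tau_i$ belongs to the class $\cM_2$ associated with $2L$. By Theorem~\ref{th:upper}(i), the loss with respect to the new benchmark is at most $C/N$. By \eqref{eq:mass}, multiplying the effects by $a$ increases $G(\ts)$ by at least $c(a-1)$. By Lemma~\ref{lem:Q}, the new benchmark therefore exceeds $\bs$ by at least $cd/N$. The constants do not depend on $d$, so it suffices to take $d\geq C/c$.

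These results have several limits. The constants depend on $L$, so sparse signals are not covered. The random placement of the effects is used in an essential way, since it keeps them from aligning with the noise directions that the filter removes. The FDP is bounded from above, but we do not claim that it converges to $\pi_0\alpha$. The procedures are randomized and their tuning constants are not explicit, so a practical version would need further calibration. Theorem~\ref{th:upper}(i) gives a data-driven counterpart of the oracle correction of \citet{DR2011} for every correlation matrix, but it uses replicates, which their model does not provide. Finally, for a general effect distribution and $\rho>(\log m)^{-5}$, our upper and lower bounds do not match, and the optimal rate remains to be found.

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y., Hochberg, Y., 1995. Controlling the false discovery rate: a practical and powerful approach to multiple testing. J. Roy. Statist. Soc. Ser. B 57, 289--300.

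\bibitem[Carpentier et~al.(2021)]{CDRV2021}
Carpentier, A., Delattre, S., Roquain, E., Verzelen, N., 2021. Estimating minimum effect with outlier selection. Ann. Statist. 49, 272--294.

\bibitem[Delattre and Roquain(2011)]{DR2011}
Delattre, S., Roquain, E., 2011. On the false discovery proportion convergence under Gaussian equi-correlation. Statist. Probab. Lett. 81, 111--115. arXiv:1007.1298.

\bibitem[Delattre and Roquain(2015)]{DR2015}
Delattre, S., Roquain, E., 2015. New procedures controlling the false discovery proportion via Romano-Wolf's heuristic. Ann. Statist. 43, 1141--1177.

\bibitem[Delattre and Roquain(2016)]{DR2016}
Delattre, S., Roquain, E., 2016. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. Bernoulli 22, 302--324.

\bibitem[Diaconis and Freedman(1987)]{DF1987}
Diaconis, P., Freedman, D., 1987. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincar\'e Probab. Statist. 23, 397--423.

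\bibitem[Dubins and Savage(1965)]{DS1965}
Dubins, L.E., Savage, L.J., 1965. A Tchebycheff-like inequality for stochastic processes. Proc. Natl. Acad. Sci. USA 53, 274--275.

\bibitem[Efron(2007)]{Efr2007}
Efron, B., 2007. Correlation and large-scale simultaneous significance testing. J. Amer. Statist. Assoc. 102, 93--103.

\bibitem[Eldan(2013)]{Eld2013}
Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 532--569.

\bibitem[Fan and Han(2017)]{FH2017}
Fan, J., Han, X., 2017. Estimation of the false discovery proportion with unknown dependence. J. Roy. Statist. Soc. Ser. B 79, 1143--1164.

\bibitem[Fan et~al.(2012)]{FHG2012}
Fan, J., Han, X., Gu, W., 2012. Estimating false discovery proportion under arbitrary covariance dependence. J. Amer. Statist. Assoc. 107, 1019--1035.

\bibitem[Finner et~al.(2007)]{FDR2007}
Finner, H., Dickhaus, T., Roters, M., 2007. Dependency and false discovery rate: asymptotics. Ann. Statist. 35, 1432--1455.

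\bibitem[Fithian and Lei(2022)]{FL2022}
Fithian, W., Lei, L., 2022. Conditional calibration for false discovery rate control under dependence. Ann. Statist. 50, 3091--3118.

\bibitem[Friguet et~al.(2009)]{FKC2009}
Friguet, C., Kloareg, M., Causeur, D., 2009. A factor model approach to multiple testing under dependence. J. Amer. Statist. Assoc. 104, 1406--1415.

\bibitem[Gagnon-Bartsch et~al.(2013)]{GJS2013}
Gagnon-Bartsch, J., Jacob, L., Speed, T.P., 2013. Removing unwanted variation from high dimensional data with negative controls. Technical report, Department of Statistics, University of California, Berkeley.

\bibitem[Genovese and Wasserman(2004)]{GW2004}
Genovese, C., Wasserman, L., 2004. A stochastic process approach to false discovery control. Ann. Statist. 32, 1035--1061.

\bibitem[Hodges and Lehmann(1970)]{HL1970}
Hodges, J.L., Lehmann, E.L., 1970. Deficiency. Ann. Math. Statist. 41, 783--801.

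\bibitem[Hoeffding(1951)]{Hoe1951}
Hoeffding, W., 1951. A combinatorial central limit theorem. Ann. Math. Statist. 22, 558--566.

\bibitem[Kluger and Owen(2024)]{KO2024}
Kluger, D.M., Owen, A.B., 2024. A central limit theorem for the Benjamini-Hochberg false discovery proportion under a factor model. Bernoulli 30, 743--769.

\bibitem[Kohonen and Oja(1976)]{KO1976}
Kohonen, T., Oja, E., 1976. Fast adaptive formation of orthogonalizing filters and associative memory in recurrent networks of neuron-like elements. Biol. Cybernet. 21, 85--95.

\bibitem[Leek and Storey(2008)]{LS2008}
Leek, J.T., Storey, J.D., 2008. A general framework for multiple testing dependence. Proc. Natl. Acad. Sci. USA 105, 18718--18723.

\bibitem[Montanari(2008)]{Mon2008}
Montanari, A., 2008. Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19, 385--403.

\bibitem[Neuvial(2008)]{Neu2008}
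Neuvial, P., 2008. Asymptotic properties of false discovery rate controlling procedures under independence. Electron. J. Stat. 2, 1065--1110.

\bibitem[Nie and Wu(2023)]{NW2023}
Nie, Y., Wu, Y., 2023. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

\bibitem[Romano and Wolf(2007)]{RW2007}
Romano, J.P., Wolf, M., 2007. Control of generalized error rates in multiple testing. Ann. Statist. 35, 1378--1408.

\bibitem[Schwartzman and Lin(2011)]{SL2011}
Schwartzman, A., Lin, X., 2011. The effect of correlation in false discovery rate estimation. Biometrika 98, 199--214.

\bibitem[Sun(2026)]{Sun2026}
Sun, L., 2026. Why the Benjamini-Hochberg procedure tolerates correlated noise, and when it does not. arXiv:2611.35461.

\bibitem[Sun and Cai(2007)]{SC2007}
Sun, W., Cai, T.T., 2007. Oracle and adaptive compound decision rules for false discovery rate control. J. Amer. Statist. Assoc. 102, 901--912.

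\bibitem[Wang et~al.(2017)]{WZHO2017}
Wang, J., Zhao, Q., Hastie, T., Owen, A.B., 2017. Confounder adjustment in multiple hypothesis testing. Ann. Statist. 45, 1863--1894.

\end{thebibliography}

\end{document}
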